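# Overlapping BBP Transitions in the Volterra Cascade: A Soft Edge with No Top Particle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hisakado found that a Wigner matrix perturbed by $(b/N)Z_{\max(i,j)}$ has evenly spaced Baik–Ben Arous–Péché (BBP) transitions at $b=\pi(n-\frac12)$. We ask how many of them are separate transitions at size $N$, and what replaces them when they overlap. For real i.i.d. noise and factors with all moments finite, we prove that the $n$-th transition obeys the rank-one BBP law whenever $n=o(N^{1/3})$, and that this range is sharp. When $\pi n\sim\tau N^{1/3}$, the eigenvalues at the semicircle edge converge, in finite-dimensional distributions, to an ensemble that depends only on $\tau$. It has no top particle, and its law is periodic in the coupling up to a shift of labels. Its density averaged over a period is exactly the GOE Airy density convolved with a Cauchy law of width $\tau$. This gives an exact formula for the mean of the limiting critical couplings. For GUE noise the limit is determinantal, and its kernel contains the Fredholm determinant $\cos x$ associated with the Volterra operator.

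## I. Introduction

A spike of strength $\theta$ pulls an eigenvalue out of the spectrum of a Wigner matrix when $\theta$ passes $1$. This is the BBP transition [2,3]. It takes place in a window $\theta-1=O(N^{-1/3})$, within which the Tracy–Widom law is deformed. For any fixed number of spikes and real Gaussian noise, the deformed laws were constructed by Bloemendal and Virág [4].

Hisakado [1] introduced a correlated Wigner matrix with an unbounded number of spikes. Their strengths are $b/\pi(n-\frac12)$, where $b$ is a coupling constant and the numbers $1/\pi(n-\frac12)$ are the singular values of the Volterra operator. For fixed $b$ he argued that each spike undergoes its own transition, independently of the others. On the $b$ axis, however, the $n$-th window has width of order $nN^{-1/3}$, while the distance between transitions stays equal to $\pi$. The windows must eventually overlap.

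Here we determine what happens at that point. The eigenvalues concerned lie beneath about $N^{1/3}$ outliers. In the limit, infinitely many spikes are critical, on both sides of the threshold. The contribution of either side diverges logarithmically, and a limit exists because the two sides cancel. Our main tool, Lemma 4, uses this cancellation to remove distant spikes while keeping track of every eigenvalue label.

The closest earlier results with infinitely many critical parameters are determinantal and are due to Borodin and Péché [5] and Dimitrov [6]. Their summability conditions exclude an arithmetic progression of spikes. Dimitrov also anticipates ensembles with no top curve in a different regime, where the parameters accumulate at a finite point. Johansson [7] studied Hermitian Brownian motion started from a lattice.

Several ideas are borrowed. The secular equation has been analyzed near the edge by Knowles and Yin [8] and by Bykhovskaya, Gorin and Sodin [9]. The passage to non-Gaussian noise is a Green function comparison in the sense of [10]. The exact average over a period uses the analyticity argument of the Lloyd model [11].

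Section II defines the model and states the results. Section III locates the spikes, and Section IV develops the estimates at the edge. Convergence is proved in Section V and the properties of the limit in Section VI. Section VII treats complex Gaussian noise, and Section VIII concludes.

## II. The correlated Wigner matrix and the main results

### A. Definition

We set the noise strength $\sigma$ of [1] equal to $1$ and consider
$$
H(b)=W+\frac bN M,\qquad W=\frac{\eta}{\sqrt N},\qquad M_{ij}=Z_{\max(i,j)} .
$$
The matrix $\eta$ is real symmetric. The $\eta_{ij}$ with $i<j$ are i.i.d. with mean $0$ and variance $1$, and the $\eta_{ii}$ are i.i.d. with mean $0$. The $Z_j$ are i.i.d. with mean $0$ and variance $1$. All these variables are independent, have finite moments of all orders, and have laws that do not depend on $N$. The eigenvalues of $H(b)$ are $\lambda_1(b)\ge\lambda_2(b)\ge\cdots$. The symbol $\Rightarrow$ denotes convergence of finite-dimensional distributions.

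For $w\in\mathbb R^p$, let $\xi_1(w)\ge\xi_2(w)\ge\cdots$ be the negatives of the eigenvalues of
$$
-\frac{d^2}{dt^2}+\sqrt2\,\mathsf B'_t+pt\quad\text{on }L^2(\mathbb R_+,\mathbb R^p),\qquad f'(0)=\operatorname{diag}(w)f(0),
$$
where $\mathsf B$ is a standard symmetric matrix Brownian motion. Suppose a GOE matrix is perturbed by $\operatorname{diag}(\theta_1,\dots,\theta_p,0,\dots,0)$, with $p$ fixed and $N^{1/3}(1-\theta_j)\to w_j$. Theorem 1.2 of [4] states that
$$
N^{2/3}(\lambda_k-2)\Rightarrow\xi_k(w),\tag{1}
$$
jointly in $k$ and in the perturbation. The analogous statement holds for GUE.

### B. Separated and overlapping transitions

**Theorem 1.** *Let $1\le n=o(N^{1/3})$, fix $w\in\mathbb R$, and put $b=\pi(n-\frac12)(1-wN^{-1/3})$. Then*
$$
N^{2/3}\big(\lambda_{n-1+k}(b)-2\big)\Rightarrow\xi_k(w),\qquad k\ge1 .
$$
*If $n\ge2$, then $N^{2/3}(\lambda_{n-1}(b)-2)\to+\infty$ in probability.*

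**Theorem 2.** *Let $\pi nN^{-1/3}\to\tau\in(0,\infty)$. There is a real-valued process $\Lambda$, whose law depends only on $\tau$, such that*
$$
\boxed{\,N^{2/3}\big(\lambda_{n+k}(\pi n+\phi)-2\big)\Rightarrow\Lambda_k(\phi),\qquad k\in\mathbb Z,\ \phi\in\mathbb R .\,}
$$
*It is the limit in distribution of $\xi_{r+k}(w)$ as $r\to\infty$ through powers of two, where*
$$
w_j=\frac{\pi(j-\frac12)-\phi}{\tau},\qquad -r<j\le r.\tag{2}
$$

In particular, the last assertion of Theorem 1 fails when $n$ is of order $N^{1/3}$.

### C. The limiting ensemble

Let $\rho_{\rm Ai}$ be the mean density of the GOE Airy point process, and put
$$
\Delta(y)=\int_y^\infty\rho_{\rm Ai}-\frac{2}{3\pi}\max(-y,0)^{3/2}.
$$
This function is bounded (Section VI C).

**Theorem 3.** *In the setting of Theorem 2 the following hold.*

*(a) For $\phi\le\phi'$ we have $\Lambda_k(\phi)\le\Lambda_k(\phi')$ almost surely. Also $\Lambda_k(\phi)\to\mp\infty$ almost surely as $k\to\pm\infty$. The processes $\Lambda_{k+1}(\phi+\pi)$ and $\Lambda_k(\phi)$ have the same law.*

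*(b) As $k\to-\infty$, $\ \tau\sqrt{\Lambda_k(\phi)}+\pi(k-\frac12)\to\phi$ in probability.*

*(c) The mean density of $\{\Lambda_k(\phi)\}_{k\in\mathbb Z}$, averaged over a period of $\phi$, is*
$$
\boxed{\,\bar\rho(x)=\frac1\pi\int\frac{\tau\,\rho_{\rm Ai}(y)}{(x-y)^2+\tau^2}\,dy .\,}
$$

*(d) Let $b_j=\inf\{b\ge0:\lambda_j(b)>2\}$. Then $b_{n+k}-\pi n\Rightarrow\mathfrak b_k$, the sequence $\mathfrak b_k-\pi k$ is stationary, and*
$$
\boxed{\,\mathbb E\,\mathfrak b_k=\pi\Big(k-\frac12\Big)+\frac{\sqrt2}{3}\tau^{3/2}-\int\frac{\tau\,\Delta(y)}{y^2+\tau^2}\,dy .\,}
$$

By (b), the unlabelled configuration determines both $\tau$ and $\phi$ modulo $\pi$. The integral in (d) is bounded uniformly in $\tau$. For large $\tau$, the critical couplings therefore lag behind the values found in [1] by many spacings on average.

### D. Notation and known estimates

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We write $\xi\prec\rho$ if $\mathbb P(|\xi|>N^\epsilon\rho)\le N^{-D}$ for all $\epsilon,D>0$ and large $N$. Put $z=2+N^{-2/3}\zeta$ and $G(\zeta)=(z-W)^{-1}$. Let $2+N^{-2/3}a_j$ be the eigenvalues of $W$ in decreasing order. With $g(z)=(z-\sqrt{z^2-4})/2$, define
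$$
s_0(\zeta)=\sum_j\frac1{\zeta-a_j}-N^{1/3},\qquad \mu(\zeta)=N^{1/3}(g(z)-1).
$$
Then $\mu(\zeta)=-\sqrt\zeta\,(1+o(1))$ uniformly for $|\zeta|\le N^{1/2}$. We use the following facts, in which $1\le L\le N^{1/2}$.

**(F1)** For GOE and GUE, $\|s_0(iL)-\mu(iL)\|_q\le C_q/L$. Moreover $\mathbb P(a_1>x)\le Ce^{-cx^{3/4}}$ for $0\le x\le N^{2/3}$ [12, Theorem 1.1 and Corollary 1.6].

**(F2)** For deterministic unit vectors $v,v'$,
$$N^{1/3}v^\top(G(iL)-I)v'-\mu(iL)\,v^\top v'\prec L^{-1/4},$$
uniformly over Wigner matrices with given moment bounds. This is the isotropic local law [8,13].

**(F3)** The expected spectral distribution of GOE is within Kolmogorov distance $C/N$ of the semicircle law [14].

**(F4)** If $S$ is a deterministic $m\times m$ matrix and $O$ is Haar orthogonal or unitary, then
$$\big\|(O^*SO)_{kl}-\delta_{kl}\,m^{-1}\operatorname{Tr}S\big\|_q\le C_q\|S\|_{\rm HS}/m.$$
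We need the orthogonal case only for $S=S^\top$. The bound follows by polarization from the moment bound for Gaussian quadratic forms, since the length and direction of a Gaussian vector are independent.

## III. The spectrum of $M$: a ladder of thresholds

### A. Counting eigenvalues

Let $n_-$ denote the number of negative eigenvalues. For invertible symmetric $S$ and $\Theta$, the two Schur complements of $\begin{pmatrix}S&V\\V^\top&\Theta^{-1}\end{pmatrix}$ give
$$
n_-(S-V\Theta V^\top)=n_-(S)+n_-(\Theta^{-1}-V^\top S^{-1}V)-n_-(\Theta).\tag{3}
$$
We also use the following implication for symmetric $E$:
$$
\big\||S|^{-1/2}E|S|^{-1/2}\big\|<1\quad\Longrightarrow\quad n_-(S-E)=n_-(S).\tag{4}
$$

### B. The Volterra singular values

Let $T=T_N$ be deterministic symmetric matrices. Write their nonzero eigenvalues as $1/t_j$, with $\cdots\le t_0<0<t_1\le\cdots$. Put $J=\lceil N^{2/5}\rceil$. We call $T$ a *ladder with offset* $\psi\in(-\frac\pi2,\frac\pi2)$ if:

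- $t_j=\pi(j-\frac12)-\psi+o(1)$ uniformly for $-J<j\le J$;
- the remaining $t_j$ satisfy $|t_j|\ge N^{-o(1)}|j|$ and $|\sum 1/t_j|\le CN^{-1/15}$.

**Lemma 1.** *For almost every sequence $(Z_j)$, the matrices $M/N$ form a ladder with offset $0$, and*
$$
t_j=\pi(j-\tfrac12)\big(1+O(N^{-1/2+o(1)})\big),\qquad -J<j\le J.\tag{5}
$$

For fixed $j$, this proves the convergence observed numerically in [1].

*Proof.* As in [1], write $M=UD+DU^\top-D$, with $U_{ij}=\mathbf 1[i\le j]$ and $D=\operatorname{diag}(Z_j)$. Diagonalizing $U^\top U=(\min(i,j))$ gives the singular value decomposition $U/N=\sum_{k=1}^N\gamma_k^{-1}u_kv_k^\top$, where
$$
\gamma_k=2N\sin\frac{(2k-1)\pi}{4N+2},\qquad v_k(j)=\frac2{\sqrt{2N+1}}\sin\frac{(2k-1)\pi j}{2N+1}.
$$
Set $\gamma_{1-k}=-\gamma_k$ and $\Gamma=\operatorname{diag}(\gamma_j)_{-N<j\le N}$. Let $F$ have columns
$$f_k=\frac{u_k+Dv_k}{\sqrt2},\qquad f_{1-k}=\frac{u_k-Dv_k}{\sqrt2}.$$
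Then $(M+D)/N=F\Gamma^{-1}F^\top$.

The entries of $E=F^\top F-I$ are combinations of $u_k^\top Dv_l$ and $v_k^\top(D^2-I)v_l$. These are sums of independent centered variables whose coefficient vectors have norm at most $\sqrt{2/N}$. Hence $\max|E_{kl}|\le N^{-1/2+\epsilon}$ outside an event of probability smaller than every power of $N$.

Take $1\le j\le J$ and $t=\gamma_j(1\pm N^{-1/2+2\epsilon})$, with $\epsilon$ small. Since $|\gamma_l-\gamma_j|\ge c|l-j|$,
$$
t\big\||\Gamma-t|^{-1/2}E|\Gamma-t|^{-1/2}\big\|_{\rm HS}\le tN^{-1/2+\epsilon}\sum_l\frac1{|\gamma_l-t|}\le2N^{-\epsilon}+CJN^{-1/2+\epsilon}\log N<1 .
$$
By (3) and (4), the number of eigenvalues of $F\Gamma^{-1}F^\top$ above $1/t$ is $n_-(\Gamma-t)-n_-(\Gamma)$. Its $j$-th eigenvalue is therefore $\gamma_j^{-1}(1+O(N^{-1/2+2\epsilon}))$. Removing $D/N$ changes this by at most $\|D\|/N\prec N^{-1}$. This gives (5) for $j\ge1$, and replacing $Z$ by $-Z$ gives it for $j\le0$.

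Weyl's inequality bounds the $j$-th singular value of $M/N$ by $C\|D\|/j$, which gives the lower bound on $|t_j|$. Both $\operatorname{Tr}M/N$ and, by (5), $\sum_{-J<j\le J}1/t_j$ are $\prec N^{-1/2}$. So is their difference. The Borel–Cantelli lemma completes the proof. ∎

From now on we condition on such a sequence $(Z_j)$.

### C. Cancellation between the two sides of the threshold

For a symmetric matrix $A$ with nonzero eigenvalues $\theta_j$, define
$$
w_j=N^{1/3}\Big(\frac1{\theta_j}-1\Big),\qquad \ell(A)=2+\sum_j\frac1{1+|w_j|},\qquad \delta(A)=\sum_j\frac1{w_j^2}+\Big(\sum_j\frac1{w_j}\Big)^2 .
$$
Let $A=bT$, where $T$ is a ladder, $1\le n\le CN^{1/3}$ and $0<b=\pi n+O(1)$. Then
$$
w_j=(t_j-b)/\tau_N,\qquad \tau_N=bN^{-1/3}\le C .\tag{6}
$$
Throughout, $r$ is a sufficiently large power of two. Choose a power of two $r_*\asymp N^{1/20}$. For $r\le r_*$, let $A^{(r)}$ be the part of the spectral decomposition of $A$ with $n-r<j\le n+r$. Put $A^{(2r_*)}=A$.

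**Lemma 2.** *For $r\le r_*$ and every $\epsilon>0$,*
$$\ell(A^{(2r)})\le C_\epsilon r^\epsilon,\qquad \delta(A^{(2r)}-A^{(r)})\le C/r.$$

*Proof.* For indices in $(-J,J]$ we have $t_{n+k}-b=\pi k+O(1)$. For the other indices, $|t_j|\ge J\gg b$. Thus $\ell(A^{(r)})\le C\log r$ for $r\le r_*$, and $\ell(A)\le N^{o(1)}$. In each block, $\sum w_j^{-2}\le C/r$.

In $\sum(t_j-b)^{-1}$, the indices $n+k$ and $n+1-k$ together contribute $O(k^{-2})$. This settles every block but the last. The last block also has $2n$ unpaired terms in $(-J,J]$, each of size $O(1/J)$. Its terms outside $(-J,J]$ equal $t_j^{-1}+O(bt_j^{-2})$. These extra terms sum to $O(N^{-1/15+o(1)})=O(1/r_*)$. ∎

## IV. The secular equation at the edge

### A. Notation

Let $A=V\Theta V^\top$ be any deterministic symmetric matrix, with $V^\top V=I$ and $\Theta=\operatorname{diag}(\theta_j)$ invertible. Write the eigenvalues of $W+A$, in decreasing order, as $2+N^{-2/3}x_j(A)$. Put
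$$
n_A=\#\{j:\theta_j>1\},\qquad \nu_A(x)=\#\{j:x_j(A)>x\}-n_A .
$$
In particular, $\nu_0(x)=\#\{j:a_j>x\}$. Let $w=\operatorname{diag}(w_j)$ and $Q=(1+|w|)^{-1}$, and define
$$
X(\zeta)=N^{1/3}(V^\top G(\zeta)V-I),\qquad Y=(w-X)^{-1},\qquad R_A(\zeta)=(z-W-A)^{-1}.
$$
The Woodbury formula and (3) give
$$
R_A=G+N^{1/3}GVYV^\top G,\tag{7}
$$
$$
\nu_A(x)=\nu_0(x)+n_-(w-X(x))-n_-(w),\qquad x\in\mathbb R\setminus\{a_j\}.\tag{8}
$$
With $P=I-VV^\top$, set
$$
s_A=N^{-2/3}\operatorname{Tr}(R_A-I),\qquad\tilde s_A=N^{-2/3}\operatorname{Tr}P(R_A-I),\qquad\kappa_A=1+|s_A(i)|+|\tilde s_A(i)| .
$$
Then $\sum_j(1+x_j(A)^2)^{-1}\le\kappa_A\le5N$.

The functions $s_A$ and $\tilde s_A$, and the quadratic forms of $Y$ and $R_A-I$, map the upper half-plane into the closed lower half-plane. For any such analytic $f$, the Schwarz–Pick lemma gives
$$
|f(i)|\le L|f(iL)|\quad(L\ge1),\qquad |f(\zeta)|\le\frac{1+|\zeta|^2}{\operatorname{Im}\zeta}|f(i)| .\tag{9}
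$$

### B. A priori bounds

Write $\ell=\ell(A)$. For $\ell\le L\le N^{1/2}$, let $\Omega_L$ be the event that, at $\zeta=iL$,
$$
\|Q^{1/2}(X-\mu)Q^{1/2}\|\le\tfrac1{10},\qquad |s_0|+N^{-1}|\operatorname{Tr}X|+\ell^{-1}|\operatorname{Tr}QX|\le L .
$$

**Lemma 3.** *Let $N$ be large.*

*(i) On $\Omega_L$, $\ \|Q^{-1/2}Y(iL)Q^{-1/2}\|\le4$ and $\kappa_A\le11L^2$.*

*(ii) On $\Omega_L$, provided that $-2L,4L\notin\{a_j\}$,*
$$
\nu_A(-2L)\ge\#\{j:0\le w_j\le\sqrt L/8\},\qquad \nu_A(4L)\le\nu_0(0)-\#\{j:-\sqrt L/8\le w_j<0\}.
$$

*(iii) For GOE noise,*
$$\mathbb P(\Omega_L^c)\le C_q(\ell L^{-1/4})^q,\qquad\|\kappa_A\|_q\le C_q\ell^8,\qquad\|\nu_A(x)\|_q\le C_{q,x}\ell^{16}.$$

*Proof.* (i) Since $\mu(iL)=-\sqrt{iL}\,(1+o(1))$, we have $|w_j-\mu|\ge0.35(1+|w_j|)$. This gives the first bound. By (7), the trace norm of $R_A-G$ at $iL$ is at most
$$
4N^{1/3}\|GVQ^{1/2}\|_{\rm HS}^2=4N^{2/3}L^{-1}|\operatorname{Im}\operatorname{Tr}QX|\le4N^{2/3}\ell .
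$$
Also $N^{-2/3}\operatorname{Tr}P(G-I)=s_0-N^{-1}\operatorname{Tr}X$. Hence $|s_A(iL)|$ and $|\tilde s_A(iL)|$ are at most $5L$, and (9) applies.

(ii) The matrix $X(\zeta)+N^{1/3}$ is a sum of nonnegative rank-one matrices with coefficients $(\zeta-a_j)^{-1}$. We compare $X(x)$ with $X_c=\operatorname{Re}X(iL)-c\operatorname{Im}X(iL)$ by means of
$$
\frac1{x-a}-(\operatorname{Re}-c\operatorname{Im})\frac1{iL-a}=\frac{L^2-cLx+a(x+cL)}{(x-a)(L^2+a^2)} .
$$

For $(x,c)=(-2L,2)$, the right side is negative only when $a>-2L$. Therefore
$$n_-(w-X(-2L))\ge n_-(w-X_2)-\nu_0(-2L).$$
On $\Omega_L$ we have $w-X_2\le w+0.3(1+|w|)-0.7\sqrt L$. This diagonal matrix is negative wherever $w_j\le\sqrt L/8$.

For $(x,c)=(4L,\frac12)$, the right side is positive only when $0<a<4L$. Therefore
$$n_-(w-X(4L))\le n_-(w-X_{1/2})+\nu_0(0)-\nu_0(4L).$$
On $\Omega_L$ we have $w-X_{1/2}\ge w-0.15(1+|w|)+0.35\sqrt L$. This is positive wherever $w_j\ge-\sqrt L/8$. Both claims now follow from (8).

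(iii) We have $\sum_j|iL-a_j|^{-2}=|\operatorname{Im}s_0(iL)|/L$. So (F1) and (F4) give $\|X_{kl}(iL)-\mu\delta_{kl}\|_q\le C_qL^{-1/4}$. By Minkowski's inequality, the Hilbert–Schmidt norm of $Q^{1/2}(X-\mu)Q^{1/2}$ has $L^q$ norm at most $C_q\ell L^{-1/4}$. The second quantity defining $\Omega_L$ has $L^q$ norm at most $C_q\sqrt L$. Markov's inequality bounds $\mathbb P(\Omega_L^c)$.

By (i) this is a tail bound for $\kappa_A$, which gives its moments. For $|x|\le L$, part (ii) shows that on $\Omega_L$,
$$
|\nu_A(x)|\le\nu_0(0)+\#\{j:|x_j(A)|\le4L\}\le\nu_0(0)+CL^4 .
$$
Finally, $|\nu_A|\le N$ always, and $\nu_0(0)\le(1+\max(a_1,0)^2)|s_0(i)|$. By (F1), $\nu_0(0)$ has bounded moments. The bound on $\nu_A$ follows. ∎

### C. Removing distant spikes

In the next lemma, the perturbation $A''$ may have large rank and large norm, and it may create many outliers.

**Lemma 4.** *Let $W$ be GOE. Let $A=A'+A''$, where the two terms have orthogonal ranges, $\operatorname{rank}A'\le N/2$ and $\delta=\delta(A'')\le1$. For $K\ge1$, with probability at least $1-CK^{22}\ell(A)^{66}\delta$,*
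$$
\nu_{A'}(x+1/K)\le\nu_A(x)\le\nu_{A'}(x-1/K)\qquad\text{for all }|x|\le K.\tag{10}
$$

*Proof.* Let $O$ be Haar orthogonal on $\ker A'$, equal to the identity on the range of $A'$, and independent of $W$. Replacing $A''$ by $OA''O^\top$ does not change the joint law of the spectra of $W+A'$ and $W+A$. We make this replacement and condition on $W$. Write $\kappa=\kappa_{A'}$, $x_j=x_j(A')$ and $\ell=\ell(A)$.

Cover $[-2K,2K]$ by $O(K^2)$ consecutive intervals of length $1/(2K)$. At most $CK^2\kappa$ of the $x_j$ lie in $[-4K,4K]$. Each interval therefore contains a point $y$ at distance at least $c/(K^3\kappa)$ from every $x_j$. By monotonicity, (10) holds if $\nu_A(y)=\nu_{A'}(y)$ at all these points.

Fix such a point $y$. Then $|i-x_j|\le CK^4\kappa|y-x_j|$ for all $j$. The function $\tilde s_{A'}$ is a real constant plus a nonnegative combination of the functions $(\zeta-x_j)^{-1}$. Comparing its values at $y$ and at $i$, we obtain
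$$
|\tilde s_{A'}(y)|+\Big(\sum_j(y-x_j)^{-2}\Big)^{1/2}\le CK^5\kappa^2 .
$$
Let $V''$ and $w''$ be the eigenvectors and parameters of $A''$. Put
$$
\tilde X=N^{1/3}\big(V''^\top O^\top R_{A'}(y)OV''-I\big),\qquad B=(w'')^{-1}=\operatorname{diag}(B_j).
$$
By (F4), every entry of $\tilde X$ has conditional $L^4$ norm at most $CK^5\kappa^2$.

We now use the cancellation in $\sum B_j$. For fixed $k,l$, the variables $\chi_j=\tilde X_{kj}\tilde X_{jl}$ with $j\notin\{k,l\}$ are exchangeable. Summing over these $j$ gives
$$
\mathbb E_O\Big|\sum B_j\chi_j\Big|^2\le\Big(2\sum B_j^2+\Big(\sum B_j\Big)^2\Big)\max_j\mathbb E_O|\chi_j|^2 .
$$
The omitted indices have $B_j^2\le\delta$. Hence $\mathbb E_O|(\tilde XB\tilde X)_{kl}|^2\le CK^{20}\kappa^8\delta$. Since $\delta\le1$, we have $\operatorname{Tr}|B|\le2\ell$, and so
$$
\mathbb E_O\big\||B|^{1/2}\tilde XB\tilde X|B|^{1/2}\big\|_{\rm HS}^2\le C\ell^2K^{20}\kappa^8\delta .
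$$

Suppose this Hilbert–Schmidt norm is less than $1$. The matrix $(B\tilde X)^2$ is similar to $\operatorname{sgn}(B)|B|^{1/2}\tilde XB\tilde X|B|^{1/2}$, so $B\tilde X$ has spectral radius less than $1$. Thus $w''-t\tilde X=w''(I-tB\tilde X)$ is invertible for $0\le t\le1$, and $n_-(w''-\tilde X)=n_-(w'')$. Equation (8), with $W+A'$ in place of $W$, now gives $\nu_A(y)=\nu_{A'}(y)$.

The lemma follows from Markov's inequality, a union bound over $y$, and $\mathbb E\kappa^8\le C\ell^{64}$. ∎

## V. Convergence of the edge eigenvalues

### A. Gaussian noise

Let $W$ be GOE and let $A=bT$ be as in Section III C. For each $r\le r_*$, apply Lemma 4 to $A^{(r)}$ and $A^{(2r)}$ with $K=r^{1/50}$. By Lemma 2, this step fails with probability at most $Cr^{-1/2}$. We compose the steps $r,2r,\dots,r_*$. With probability at least $1-Cr^{-1/2}$,
$$
\nu_{A^{(r)}}(x+Cr^{-1/50})\le\nu_A(x)\le\nu_{A^{(r)}}(x-Cr^{-1/50}),\qquad|x|\le\tfrac12r^{1/50}.\tag{11}
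$$
The constants do not depend on $N$.

We also need a moment bound. Fix $x$ and start the chain at a large scale that depends on $x$. If $r$ is the last step that fails, then $|\nu_A(x)|\le\max_\pm|\nu_{A^{(2r)}}(x\pm1)|$. If no step fails, the same bound holds with the initial matrix of the chain. Lemma 3(iii) and the Cauchy–Schwarz inequality give
$$
\mathbb E\,\nu_A(x)^2\le C_x+C_x\sum_rr^{-1/4}\ell(A^{(2r)})^{32}\le C'_x .\tag{12}
$$

*Proof of Theorem 1 for GOE.* Here $\tau_N\to0$. By (5) and (6), $w_n\to w$, while $|w_{n+k}|\to\infty$ for fixed $k\ne0$. Let $A'$ be the rank-one term of $A$ with index $n$. For fixed $r$ we have $\delta(A^{(r)}-A')\to0$. Lemma 4 and (11) then show that, for every fixed $K$, (10) holds for $A'$ and $A$ with probability tending to $1$. Since $n_A=n-1+n_{A'}$, both assertions follow from (1) with $p=1$. ∎

*Proof of Theorem 2 for GOE.* We treat any ladder $T$ with offset $\psi$, and take $b=\pi n+\phi$. By (6), $w_{n+j}$ converges to the value (2), with $\phi+\psi$ in place of $\phi$. Put
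$$
\mathcal N_A(x)=\#\{j:x_j(A)>x\}-n,\qquad \mathcal N_r(x)=\#\{j:x_j(A^{(r)})>x\}-r .
$$
These differ from $\nu_A$ and $\nu_{A^{(r)}}$ by the same bounded integer $n_A-n$.

Apply Lemma 3 to $A^{(r)}$ with $L=r^{1/100}$. With probability tending to $1$ as $N\to\infty$ and then $r\to\infty$,
$$\mathcal N_r(-2L)\ge c\sqrt L,\qquad\mathcal N_r(4L)\le-c\sqrt L.$$
For fixed $k$ this implies $|x_{r+k}(A^{(r)})|\le4L$, which is well inside the range of (11). Hence
$$
\lim_{r\to\infty}\limsup_{N\to\infty}\mathbb P\big(|x_{n+k}(A)-x_{r+k}(A^{(r)})|>Cr^{-1/50}\big)=0 .\tag{13}
$$

Consider finitely many pairs $(k,\phi)$. The corresponding matrices $A^{(r)}$ share their eigenvectors. By (1), the vector of the $x_{r+k}(A^{(r)})$ therefore converges in law for each $r$. By (13), these limit laws form a Cauchy sequence in the Prokhorov metric, which is complete. Again by (13), the vector of the $x_{n+k}(A)$ converges to their limit. This defines $\Lambda$ and proves that, for every ladder,
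$$
x_{n+k}\big((\pi n+\phi)T\big)\Rightarrow\Lambda_k(\phi+\psi).\tag{14}
$$
Theorem 2 is the case $T=M/N$. ∎

### B. General noise

The following lemma completes the proofs of Theorems 1 and 2.

**Lemma 5.** *Let $A_1,\dots,A_m$ be deterministic with $\ell(A_l)\le N^{o(1)}$, and let $j_l=j_l(N)$ be any indices. For fixed $y_1,\dots,y_m\in\mathbb R$ and $h>0$,*
$$
\mathbb P_W\big(x_{j_l}(A_l)>y_l+h\ \text{for all }l\big)\le\mathbb P_{\rm GOE}\big(x_{j_l}(A_l)>y_l-h\ \text{for all }l\big)+o(1).
$$
*The same holds with the two ensembles exchanged.*

*Proof.* We interpolate through $W_t=\sqrt t\,W+\sqrt{1-t}\,W^{\rm GOE}$, with independent summands. All estimates are uniform in $t$. Let $A$ be one of the $A_l$.

*Resolvent bound.* Let $L$ be an arbitrarily small power of $N$. By (F2), $\Omega_L$ fails with probability smaller than every power of $N$. Lemma 3(i) and (9) give $\kappa_A\prec1$ and $\|Q^{-1/2}Y(i)Q^{-1/2}\|\prec1$.

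For a deterministic unit vector $v$, put
$$\omega(v)=N^{1/6}\|Q^{1/2}V^\top v\|+N^{-1/6}.$$
By (F2) and $\operatorname{Tr}Q\le\ell$, we have $N^{1/6}\|Q^{1/2}V^\top G(i)v\|\prec\omega(v)$. Then (7) gives $v^\top(R_A(i)-I)v'\prec\omega(v)\omega(v')$.

Fix a small $\epsilon>0$ and take $\zeta=x+iy$, with $x$ fixed and $y=N^{-\epsilon}$. Apply (9) to the quadratic forms at $v/\omega(v)\pm v'/\omega(v')$. For $\mathring R=R_A(\zeta)-I$ we obtain
$$
v^\top\mathring Rv'\prec N^\epsilon\omega(v)\omega(v').\tag{15}
$$
For the coordinate vectors, put $\omega_\alpha=\omega(e_\alpha)$ and $S_p=\sum_\alpha\omega_\alpha^p$. Since $\|Q\|\le1$ and $\operatorname{Tr}Q\prec1$,
$$
\omega(v)\le2N^{1/6},\qquad S_p\prec N^{1-p/6}\quad(0\le p\le3),\qquad S_p\prec N^{p/6}\quad(p\ge3).\tag{16}
$$

*A smooth counting function.* Write $x_j=x_j(A)$ and define
$$
\Psi=\sum_j\arg(\zeta-x_j)-N^{1/3}y=y\operatorname{Re}s_A(i)+\sum_j\Big[\arg(\zeta-x_j)+\frac{yx_j}{1+x_j^2}\Big].
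$$
If $|x_j-x|\ge h$, the bracket equals $\pi\mathbf 1[x_j>x]+O(y/(1+x_j^2))$. For the other $j$ we use $0<\arg<\pi$. This gives
$$
\pi\#\{j:x_j>x+h\}-C\kappa_Ay\le\Psi\le\pi\#\{j:x_j>x-h\}+C\kappa_Ay .
$$
Let $\Psi_l$ correspond to $A_l$ and $x=y_l$. Let $\chi$ be smooth and nondecreasing, equal to $0$ below $-\frac23$ and to $1$ above $-\frac13$. Put $\mathcal F=\prod_l\chi(\Psi_l/\pi-j_l)$. It suffices to show that $\frac d{dt}\mathbb E\mathcal F(W_t)=o(1)$.

*Cumulant expansion.* Let $\partial=\partial_{\alpha\beta}$ differentiate in one independent matrix entry. The cumulant expansion expresses $\frac d{dt}\mathbb E\mathcal F$ as a sum of terms $N^{-k/2}\mathbb E\,\partial^k\mathcal F$, over $\alpha\le\beta$ and $2\le k\le12$, plus a remainder. The coefficients are bounded. Off the diagonal they do not depend on $\alpha,\beta$, and they vanish for $k=2$.

If $\mathsf E$ is the derivative of the matrix in this entry, then
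$$\partial^k\Psi=-(k-1)!\,\operatorname{Im}\operatorname{Tr}\big((I+\mathring R)\mathsf E\big)^k.$$
The term without $\mathring R$ is real and drops out. So each monomial in $\partial^k\mathcal F$ is $\prec N^{C\epsilon}\omega_\alpha^p\omega_\beta^{p'}$, with $p,p'\le k$ and $p+p'\ge2$. When $\alpha\ne\beta$, we also have $p\equiv p'\equiv k\pmod 2$. Omitting factors $N^{C\epsilon}$, (16) gives the following bounds.

- The diagonal terms are at most $N^{-k/2}(S_2+S_{2k})\prec N^{-1/3}$.
- Off the diagonal, $k=4$ contributes at most $N^{-2}\cdot N\cdot N^{2/3}=N^{-1/3}$.
- Each $k\ge5$ contributes at most $N^{-k/2}\max(N,N^{k/6})^2\le N^{-1/2}$.
- For $k=3$ and $(p,p')\ne(1,1)$, the bound is $N^{-3/2}(S_1+S_3)S_3\prec N^{-1/6}$.
- For $k=3$ and $(p,p')=(1,1)$, the monomial is $\operatorname{Im}\mathring R_{\alpha\beta}$ times a bounded factor independent of $\alpha,\beta$. By (15), applied to the constant unit vector and to the diagonal entries, $\sum_{\alpha\ne\beta}\mathring R_{\alpha\beta}\prec N^{4/3}$. This contributes $N^{-1/6}$.

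For each entry, the remainder is at most $CN^{-13/2}\,\mathbb E\sup|\partial^{13}\mathcal F|$ plus a tail term. The supremum is over changes of that entry of size $O(N^{-1/2+\epsilon})$. By (15), the corresponding block of $R_A$, of size at most $2\times2$, has norm $\prec N^{1/3+\epsilon}$. The resolvent identity shows that such changes preserve this bound. The remainders therefore sum to at most $N^{2-13/2+13/3+C\epsilon}=N^{-1/6+C\epsilon}$.

The tail terms and exceptional events are negligible, because $\|R_A\|\le N$ and all moments are finite. Thus $\frac d{dt}\mathbb E\mathcal F=O(N^{-1/6+C\epsilon})$, which tends to $0$ for small $\epsilon$. ∎

## VI. Properties of the limiting ensemble

We now prove Theorem 3. For statements that concern only $\Lambda$, we may take GOE noise.

### A. Periodicity and monotonicity

Applying Theorem 2 with $n$ and with $n+1$ to the same eigenvalues gives the shift invariance. By (12), $\mathcal N_A(x)$ is tight for every $x$. Since $\Lambda_k$ is monotone in $k$, it follows that $\Lambda_k\to\mp\infty$ as $k\to\pm\infty$.

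For $0\le b'\le b$ we have $H(b')=\frac{b'}bH(b)+(1-\frac{b'}b)W$. Weyl's inequality gives
$$
\lambda_{j+l}(b')\le\frac{b'}b\lambda_j(b)+\Big(1-\frac{b'}b\Big)\lambda_{l+1}(0).\tag{17}
$$
Take $l=0$ and $b'/b\to1$. Since $a_1$ is tight, monotonicity in $\phi$ follows. This proves (a).

### B. The upper particles form a lattice

Let $x$ be large, with $\tau\sqrt x-\phi$ at distance at least $\epsilon>0$ from $\pi(\mathbb Z+\frac12)$. Choose $r\asymp x^{51}$. All estimates in this subsection hold as $N\to\infty$ and then $x\to\infty$. By (F1), we may assume $a_1\le\frac12\sqrt x$.

We first show that
$$
s_0(x)=-\sqrt x+O_{\mathbb P}(x^{-1/4}),\qquad\sum_j(x-a_j)^{-2}=O_{\mathbb P}(x^{-1/2}).\tag{18}
$$
If $\operatorname{Re}\zeta\ge0$ and $|\zeta|=\rho\ge\sqrt x$, then $|\zeta-a_j|\ge c|i\rho-a_j|$. With $\zeta=x$, this and (F1) give the second estimate. The same inequality gives $|s_0(\zeta)|\le C|s_0(i\rho)|=O_{\mathbb P}(\sqrt\rho)$.

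Apply Cauchy's formula to $s_0-\mu$, with kernel $2x/(\zeta^2-x^2)$, on the boundary of
$$\{\operatorname{Re}\zeta>0,\ \sqrt x<|\zeta|<x^5\}.$$
The two arcs contribute $O_{\mathbb P}(x^{-1/4})$ and $O_{\mathbb P}(x^{-3/2})$. By (F1), the vertical segments contribute $O_{\mathbb P}(x^{-1}\log x)$. This proves (18).

Let $w$ and $X$ belong to $A^{(r)}$. By the choice of $x$, $\operatorname{Tr}|w+\sqrt x|^{-1}=O(\log x)$. Conditioning on the $a_j$ and using (F4) and (18), we find
$$
\big\||w+\sqrt x|^{-1/2}(X(x)+\sqrt x)|w+\sqrt x|^{-1/2}\big\|_{\rm HS}=O_{\mathbb P}(x^{-1/4}\log x).
$$
By (4) and (8), with probability tending to $1$,
$$
\mathcal N_r(x)=n_-(w+\sqrt x)-r=\max\{k:\pi(k-\tfrac12)<\phi-\tau\sqrt x\}.
$$
Use this, with a common $r$, at the two points defined by $\tau\sqrt{x_\pm}=\phi-\pi(k-\frac12)\pm\epsilon$. Together with (11), it gives
$$\mathbb P\big(x_--1\le\Lambda_k(\phi)\le x_++1\big)\to1\qquad(k\to-\infty).$$
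Since $\epsilon$ is arbitrarily small, (b) follows.

### C. The exact average over a period

By (14), we may compute with any ladder. We choose
$$
T_\psi=\frac1N\operatorname{diag}\Big(\cot\frac{\pi(j-\frac12)-\psi}N\Big)_{j\in\mathbb Z/N\mathbb Z},\qquad b=\pi n .
$$
Its thresholds are $t_j=N\tan\big((\pi(j-\frac12)-\psi)/N\big)$, with the angles taken in $(-\frac\pi2,\frac\pi2)$. Outside $(-J,J]$ they satisfy $|t_j|\ge|j|$ and $t_j^{-1}+t_{1-j}^{-1}=O(j^{-2})$. There is at most one unpaired term, of size $O(N^{-2})$. So $T_\psi$ is a ladder with offset $\psi$, uniformly for $|\psi|<\frac\pi2$.

Each cotangent is an analytic function of $q=e^{-2i\psi/N}$ in the unit disc. There it has negative imaginary part, and at $q=0$ it equals $-i$. For $\operatorname{Im}z>0$, the function $\operatorname{Tr}(z-W-bT_\psi)^{-1}$ is therefore bounded and analytic in $q$. Its average over $|q|=1$ equals its value at $0$.

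The shift $\psi\mapsto\psi+\pi$ only permutes the entries of $T_\psi$. By the invariance of GOE,
$$
\frac1\pi\int_{-\pi/2}^{\pi/2}\mathbb E\operatorname{Tr}(z-W-bT_\psi)^{-1}d\psi=\mathbb E\operatorname{Tr}(z+ib/N-W)^{-1}.
$$
In edge units, this says that the averaged spectral measure is that of $W$ convolved with a Cauchy law of width $\tau_N$. Hence
$$
\int_{-\pi/2}^{\pi/2}\mathbb E\,\mathcal N_{bT_\psi}(x)\,d\psi=\int\frac{\tau_N\,\mathbb E\nu_0(y)}{(x-y)^2+\tau_N^2}\,dy-\pi n .\tag{19}
$$

Write $\mathbb E\nu_0(y)$ as its semicircle value plus $\Delta_N(y)$. By (F3), $|\Delta_N|\le C$. Convergence to the Airy process and the moment bound in Lemma 3(iii) give $\Delta_N\to\Delta$ almost everywhere. In particular, $\Delta$ is bounded.

With $\zeta=x+i\tau_N$, the semicircle part of the integral in (19) is
$$
N\operatorname{Im}\int_2^zg(z')\,dz'=N^{1/3}\tau_N-\tfrac23\operatorname{Im}\zeta^{3/2}+o(1).
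$$
Since $N^{1/3}\tau_N=\pi n$, the right side of (19) converges to
$$
I(x)=-\frac23\operatorname{Im}(x+i\tau)^{3/2}+\int\frac{\tau\,\Delta(y)}{(x-y)^2+\tau^2}\,dy .
$$

Let $\mathcal N(x,\phi)=\max\{k:\Lambda_k(\phi)>x\}$. The bound (12) is uniform in $\psi$. Together with (14), it shows that $I(x)$ lies between the integrals of $\mathbb E\mathcal N(x,\phi)$ and $\mathbb E\mathcal N(x-,\phi)$ over $|\phi|<\frac\pi2$. Both integrals are monotone in $x$, and $I$ is continuous. Therefore
$$
\int_{-\pi/2}^{\pi/2}\mathbb E\,\mathcal N(x,\phi)\,d\phi=\int_{-\pi/2}^{\pi/2}\mathbb E\,\mathcal N(x-,\phi)\,d\phi=I(x).\tag{20}
$$
It follows that $\bar\rho=-I'/\pi$. The function $\operatorname{Im}\sqrt{x+i\tau}$ is the Poisson integral of $\max(-y,0)^{1/2}$. An integration by parts in the second term of $I'$ now gives (c).

### D. The critical couplings

Define $\mathfrak b_k=\inf\{\phi\in\mathbb Q:\Lambda_k(\phi)>0\}$. By (a), $\Lambda_k(\pi m)$ has the law of $\Lambda_{k-m}(0)$, which tends to $\pm\infty$ as $m\to\pm\infty$. So $\mathfrak b_k$ is finite. The sequence $\mathfrak b_k-\pi k$ is stationary by (a).

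By (20) and periodicity, almost every $\phi$ satisfies $\mathbb P(\Lambda_k(\phi)=0)=0$ for all $k$. Fix such a $\phi$. The event $\{\lambda_{n+k}(\pi n+\phi)>2\}$ is contained in $\{b_{n+k}<\pi n+\phi\}$. Conversely, suppose that $\lambda_{n+k}(b')>2$ for some $b'<\pi n+\phi$, and let $m$ be a large integer.

- If $b'\ge\pi(n-m)$, then (17) with $l=0$ gives $N^{2/3}(\lambda_{n+k}(\pi n+\phi)-2)\ge-o_{\mathbb P}(1)$.
- If $b'<\pi(n-m)$, then (17) with $l=\nu_0(0)$ gives $\lambda_{n+k-l}(\pi(n-m))>2$. Since $\nu_0(0)$ is tight, the probability of this tends to $0$ as $N\to\infty$ and then $m\to\infty$.

The two events thus differ by a set of probability $o(1)$. Theorem 2 now gives $b_{n+k}-\pi n\Rightarrow\mathfrak b_k$.

For almost every $\phi$ we have $\mathbb P(\mathcal N(0,\phi)\ge k)=\mathbb P(\mathfrak b_0<\phi-\pi k)$. Summing the tail probabilities in (20) gives
$$
I(0)=\int_{-\infty}^{-\pi/2}\mathbb P(\mathfrak b_0<t)\,dt-\int_{-\pi/2}^\infty\mathbb P(\mathfrak b_0\ge t)\,dt=-\mathbb E\,\mathfrak b_0-\frac\pi2 .
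$$
Both integrals are finite by (12). Since $\frac23\operatorname{Im}(i\tau)^{3/2}=\frac{\sqrt2}3\tau^{3/2}$, this proves (d). ∎

## VII. Discussion: complex noise and the Volterra determinant

In [1], the Fredholm determinant
$$\prod_{k\ge1}\Big(1-\frac{x^2}{\pi^2(k-\frac12)^2}\Big)=\cos x$$
serves to check trace moments. For complex Gaussian noise, the same function describes the whole edge process at a given coupling.

Let $\mathcal C_+$ consist of the rays from $\infty e^{-i\pi/3}$ to $0$ and from $0$ to $\infty e^{i\pi/3}$. Let $\mathcal C_-$ consist of two polygonal paths. The first runs from $\infty e^{-2\pi i/3}$ to $-i$ and then to $+\infty-i$. The second runs from $+\infty+i$ to $i$ and then to $\infty e^{2\pi i/3}$.

**Theorem 4.** *If $W$ is GUE, Theorem 2 holds with the complex versions of the $\xi_k$. For fixed $\phi$, the limiting points form a determinantal process with kernel*
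$$
\boxed{\,\mathbb K(x,y)=\mathbb K_{\rm Ai}(x,y)+\frac1{(2\pi i)^2}\int_{\mathcal C_+}\!dv\int_{\mathcal C_-}\!du\;\frac{e^{v^3/3-xv}}{e^{u^3/3-yu}}\,\frac1{v-u}\Big(\frac{\cos(\tau v-\phi)}{\cos(\tau u-\phi)}-1\Big),\,}
$$
*where $\mathbb K_{\rm Ai}$ is the Airy kernel.*

*Proof.* The only probabilistic inputs of Sections IV and V A are invariance under conjugation, (1), (F1) and (F4). All of them hold for GUE. Those sections therefore apply with adjoints in place of transposes, Haar unitary $O$, and $\operatorname{Re},\operatorname{Im}$ read as Hermitian parts.

For finitely many spikes, the points $\xi_k(w)$ form a determinantal process [2,3,15]. Its kernel is the displayed expression with the ratio of cosines replaced by $\prod_j(v+w_j)/(u+w_j)$, and with a $u$ contour passing to the right of all the $-w_j$. The integrand is regular at $u=v$, so this contour can be deformed to $\mathcal C_-$.

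For the parameters (2), the product equals $\Phi_r(v)/\Phi_r(u)$, where
$$
\Phi_r(u)=\prod_{k=1}^r\Big(1-\frac{(\tau u-\phi)^2}{\pi^2(k-\frac12)^2}\Big)\longrightarrow\cos(\tau u-\phi).
$$
Uniformly in $r$, both $|\Phi_r(u)|$ and $|\Phi_r'(u)|$ are at most $e^{C(1+|u|)}$. Now suppose $|\operatorname{Im}u|\ge1$. Each factor with $k\le C|u|$ has modulus at least $c|u|^{-2}$, and the other factors have a product of modulus at least $e^{-C|u|}$. So $|\Phi_r(u)|\ge e^{-C|u|^2}$ on $\mathcal C_-$.

The cubic exponentials dominate these bounds. Hence the kernels converge locally uniformly, and the determinantal processes converge to the process with kernel $\mathbb K$. The labelled points also converge, and $\Lambda_k\to\mp\infty$ by (12). The limiting process is therefore $\{\Lambda_k(\phi)\}$. ∎

## VIII. Conclusions

Under the moment assumptions of Section II A, the $n$-th transition of the Volterra cascade is an ordinary rank-one BBP transition as long as $n=o(N^{1/3})$. At $n\asymp N^{1/3}$ the transitions merge into a doubly infinite ensemble. Increasing the coupling by $\pi$ shifts its labels by one and otherwise leaves its law unchanged. By (14) and Lemma 5, the same ensemble arises from every ladder, whatever its eigenvectors.

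We have not treated $n\gg N^{1/3}$ or the other kernels considered in [1]. For real noise, we have no closed formula for the correlation functions at fixed $\phi$.
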